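# Sharp Convergence Rates for the Greedy Block Coordinate Descent (GBCD) Method on Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GBCD method of Thoppe, Borkar and Garg minimizes a convex quadratic while reading one of $m$ blocks of its matrix per iteration. For large $m$, their theorem and its later refinements guarantee at best a constant-factor error reduction per $m$ iterations, however weakly the blocks interact. We show that the unmodified method is faster. Let $\delta$ be the spectral radius of the block Jacobi matrix. As $\delta\to0$, the squared error decays by a factor of at most $(1+o(1))\delta$ per $m$ iterations, uniformly in $m$ and in the block sizes. The iteration count for high accuracy is therefore smaller than the earlier bounds by an unbounded factor of order $\ln(1/\delta)$. Examples show that the constant one in front of $\delta$ is exact. For small $\delta$ and $m\ge\ln^2(1/\delta)$, the worst-case factor is $\min\{\delta,\delta^2\ln^2m\}$ up to absolute constants. The same examples show that the original theorem has the best possible constant in the ill-conditioned limit.

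## 1. Introduction

When the matrix of a quadratic program is dense and too large for main memory, a solver is judged by how many pieces of that matrix it fetches. Thoppe, Borkar and Garg (2014) designed GBCD for this setting. It stores the rows in fixed blocks and always fetches the block whose exact minimization helps most.

They recommend partitions that make the matrix nearly block diagonal, but their theorem captures little of the benefit. For an exactly block diagonal matrix, GBCD finishes in $m$ iterations, whereas the theorem promises only the factor $(1-1/m)^m$. This paper determines how fast GBCD is near that situation.

### 1.1. Preliminaries

We minimize
$$f(x)=\tfrac12x^\top Px-q^\top x,\qquad x\in\mathbb R^n,$$
where $P$ is symmetric positive definite. The minimizer is $x_{\rm opt}=P^{-1}q$. The coordinates are partitioned into $m\ge2$ blocks of size at most $d$ and are listed block by block. Let $B$ be the block diagonal part of $P$, and put
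$$A=B^{-1/2}PB^{-1/2},\qquad H=A-I,\qquad \lambda=\lambda_{\min}(A)=\lambda_{\min}(PB^{-1}).$$
The diagonal blocks of $A$ are identity matrices, so $\lambda\le1$. Unmarked norms are Euclidean or spectral.

The partition has **coupling at most $\delta$** if $\|H\|\le\delta$. The number $\|H\|$ is the spectral radius of $I-B^{-1}P$. It is at most $\|P-B\|/\lambda_{\min}(B)$, the measure of block diagonal dominance used by Thoppe et al.

For iterates $x_k$, write
$$E_k=(x_k-x_{\rm opt})^\top P(x_k-x_{\rm opt}).$$
We call $x_k$ **$\epsilon$-close** if $E_k<\epsilon^2E_0$, where $0<\epsilon<1$. The **sweep factor** of a run is $\limsup_k(E_k/E_0)^{m/k}$. Let $\rho(m,\delta)$ be the supremum of the sweep factor of GBCD over all instances with $m$ blocks and coupling at most $\delta$, all starting points, and all ways of breaking ties.

### 1.2. Contributions and Outline

The main theorem of Thoppe et al. gives
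$$E_k\le(1-\lambda/m)^kE_0. \tag{1}$$
Our main result, Theorem 1, states that for coupling at most $\delta\le1/100$,
$$E_k\le\frac e\gamma\,\gamma^{(1-2\delta)k/m}E_0,\qquad \gamma=\min\{\gamma_1,\gamma_2\}, \tag{2}$$
where
$$\gamma_1=\big(\sqrt\delta+8\delta\ln(1/\delta)\big)^2,\qquad \gamma_2=\big(4\delta\log_2(4m)\big)^2 .$$

Section 2 explains why earlier analyses cannot give such a bound. Section 3 recalls the method, and Section 4 proves (2). Section 5 gives matching lower bounds. Section 6 treats arbitrary partitions, in which only some blocks may be weakly coupled. Section 7 concludes.

## 2. Survey of Existing Rates and Research Gaps

### 2.1. Greedy Selection

Griebel and Oswald (2012) proved a bound of the form (1) for greedy subspace correction. Nutini et al. (2015) sharpened the analysis by using strong convexity in the $1$-norm, and Nutini, Laradji and Schmidt (2022) extended this to blocks. For GBCD, their approach gives
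$$E_k\le(1-\mu_1)^kE_0,\qquad \mu_1=\min_{g\ne0}\frac{\max_i\|g_i\|^2}{g^\top A^{-1}g}\ \ge\ \frac\lambda m, \tag{3}$$
where $g_i$ is block $i$ of $g$. This is the exact worst-case factor for one iteration, and it is the closest earlier result.

The most recently updated block has zero gradient. Using this, as Bai and Wu (2018) do for a greedy Kaczmarz method, replaces $m$ by $m-1$ after the first iteration.

### 2.2. Other Selection Rules

If blocks are sampled independently from a fixed distribution, some block is missed for $k$ iterations with probability at least $(1-1/m)^k$. In mean square, the worst-case sweep factor is thus at least $1/4$.

The accelerated bounds of Allen-Zhu et al. (2016) and Lu, Freund and Mirrokni (2018) improve the dependence on the condition number. They too guarantee only a constant factor per sweep as $\delta\to0$.

For cyclic selection, spectral information gives no rate that is uniform in $m$. Oswald (1994) identified the logarithmic loss, which comes from triangular truncation.

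Block Jacobi, which uses all of $P$ in each iteration, has factor $\delta^2$ per pass.

### 2.3. Research Gaps

The limitation of (1) and (3) is shared by every one-step analysis.

**Fact 1.** *For every matrix and partition, $\mu_1\le1/m$.*

*Proof.* Take a vector $g$ whose blocks have norm one, and give the blocks independent random signs. Since $(A^{-1})_{ii}\succeq A_{ii}^{-1}=I$, the mean of $g^\top A^{-1}g$ is at least $m$. ∎

To do better, one must follow the method over many iterations. Two difficulties then appear. GBCD can revisit some blocks while ignoring others, and the order it chooses might suffer the same logarithmic loss as a bad cyclic order. Table 1 summarizes the outcome.

**Table 1.** Sweep factors for small $\delta$, uniformly in $m$.

| Method and analysis | Sweep factor |
|---|---|
| GBCD, bounds (1) and (3) | guarantee no better than $1/4$ |
| Independent sampling, mean square | at least $1/4$ |
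| Cyclic selection, worst case | arbitrarily close to $1$ |
| GBCD, worst case (this paper) | $(1+o(1))\delta$ |

We borrow two ideas. Lemma 3 is the Rademacher–Menshov dyadic argument in its square-variation form; see Lewko and Lewko (2012). The Hilbert-type kernel in Section 5 is the device behind Oswald's slow examples. To our knowledge, the grouping and counting of greedy iterations in Section 4 are new, as is the modification that makes the examples obey the greedy rule.

## 3. The GBCD Method in Normalized Coordinates

Put
$$y_k=B^{1/2}(x_k-x_{\rm opt}),\qquad g_k=Ay_k=B^{-1/2}\nabla f(x_k).$$
Then $E_k=y_k^\top Ay_k=g_k^\top A^{-1}g_k$. We write $g_{k,i}$ for block $i$ of $g_k$, and $g_{k,S}$ for its restriction to a set $S$ of blocks. Let $Q_i$ be the coordinate projection onto block $i$.

In iteration $k$, GBCD chooses a block $i_k$ attaining
$$b_k=\max_i\|g_{k,i}\|^2$$
and sets $y_{k+1}=y_k-Q_{i_k}g_k$. Because $A_{ii}=I$,
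$$g_{k+1,i_k}=0,\qquad E_k-E_{k+1}=\|y_{k+1}-y_k\|^2=b_k. \tag{4}$$
After preprocessing, an iteration reads one block and takes $O(nd)$ time (Thoppe et al. 2014).

A **window** $[a,a')$ consists of iterations $a,\dots,a'-1$.

**Lemma 1.** *Let $S$ be the set of blocks chosen in $[a,a')$. Put $D=E_a-E_{a'}$ and $v=y_{a'}-y_a$. Then*
$$D=g_{a,S}^\top A_{SS}^{-1}g_{a,S}-g_{a',S}^\top A_{SS}^{-1}g_{a',S}, \tag{5}$$
$$v^\top Av=D+2g_{a'}^\top v. \tag{6}$$

*Proof.* The vectors $y_a$ and $y_{a'}$ agree outside $S$. Minimizing $y^\top Ay$ over the coordinates in $S$ therefore gives the same value from either point. That value is $E_k-g_{k,S}^\top A_{SS}^{-1}g_{k,S}$ for $k=a$ and for $k=a'$, which proves (5). Expanding $E_a=(y_{a'}-v)^\top A(y_{a'}-v)$ gives (6). ∎

## 4. Performance Analysis of the GBCD Method

Throughout this section, the coupling is at most $\delta\in(0,1/100]$. We set
$$\mu=1-\delta,\qquad \eta=\delta^{3/2},\qquad \theta=1-2\delta\le\frac{\mu}{1+\eta}.$$
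Note that $\mu I\preceq A\preceq(1+\delta)I$ and $\gamma\le\gamma_1<1/4$.

Our aim is to show that blocks which have already been treated contribute little, both to later iterations and to the remaining error.

Consider a subdivision $0=t_0<t_1<\dots<t_J=t$. For window $l$, namely $[t_{l-1},t_l)$, let $S_l,D_l,v_l$ be the quantities in Lemma 1. Let $S_{J+1}$ be the set of all blocks. A block of $S_l$ is **old** if it belongs to an earlier $S_{l'}$, and **new** otherwise. Define
$$R_l=\sum_{i\in S_l\text{ old}}\|g_{t_{l-1},i}\|^2,\qquad R=\sum_{l=1}^{J+1}R_l,\qquad W=\sum_{l=1}^J\|g_{t_l,S_l}\|^2 .$$

**Definition 1.** The subdivision is **level** if $b_k\ge b_{t_{l-1}}/(1+\eta)$ for every iteration $k$ of every window $l$.

In particular, the subdivision into single iterations is level.

**Lemma 2.** *Suppose that the subdivision is level and that $b_k>\tau>0$ for all $k<t$. Then $\theta t\tau\le m\tau+R$. If also $b_t\le\tau$, then*
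$$\mu E_t+\theta t\tau\le m\tau+R. \tag{7}$$

*Proof.* Let $n_l$ be the number of new blocks in $S_l$, so that $\sum_{l=1}^{J+1}n_l=m$. Fix $l\le J$ and write $b=b_{t_{l-1}}$. By (4) and (5),
$$\frac{(t_l-t_{l-1})\,b}{1+\eta}\le D_l\le\frac{\|g_{t_{l-1},S_l}\|^2}{\mu}\le\frac{n_lb+R_l}{\mu}.$$
Multiplying by $\mu\tau/b$ and using $\tau<b$ gives
$$\theta(t_l-t_{l-1})\tau\le n_l\tau+R_l.$$
Summing over $l\le J$ proves the first claim. If $b_t\le\tau$, add the inequality $\mu E_t\le\|g_t\|^2\le n_{J+1}\tau+R_{J+1}$ to obtain (7). ∎

It remains to bound $R$. For a set $I\subseteq\{1,\dots,J\}$, put $v_I=\sum_{l\in I}v_l$. Let $V^2$ be the largest value of $\sum_I\|v_I\|^2$ over families of disjoint intervals $I$.

**Lemma 3.** *For each block $i$, let $\mathcal I_i$ be a family of disjoint intervals in $\{1,\dots,J\}$. Then*
$$\Big(\sum_i\sum_{I\in\mathcal I_i}\|(Hv_I)_i\|^2\Big)^{1/2}\le\sqrt2\,\delta V\log_2(2J). \tag{8}$$
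*Consequently,*
$$\sqrt R\le\sqrt W+\sqrt2\,\delta V\log_2(2J). \tag{9}$$

*Proof.* Split each interval $I$ into its maximal dyadic subintervals. At most two of them have any given length $2^h$. Let $I^h$ be their union.

For fixed $i$ and $h$, a dyadic interval is used by at most one member of $\mathcal I_i$. Hence
$$\sum_i\sum_{I\in\mathcal I_i}\|(Hv_{I^h})_i\|^2\le2\sum_{I'\text{ dyadic},\ |I'|=2^h}\|Hv_{I'}\|^2\le2\delta^2V^2 .$$
There are at most $\log_2(2J)$ values of $h$, so the triangle inequality gives (8).

Now let $i$ be old in $S_l$, and let $l'<l$ be the last earlier index with $i\in S_{l'}$. For the possibly empty interval $I=\{l'+1,\dots,l-1\}$, block $i$ of $v_I$ is zero. Thus
$$g_{t_{l-1},i}=g_{t_{l'},i}+(Hv_I)_i.$$
Each pair $(l',i)$ arises at most once, and the intervals belonging to a fixed $i$ are disjoint. The triangle inequality and (8) give (9). ∎

The next lemma removes the dependence on $m$. In a level window, the greedy steps collect almost all the decrease available on the blocks they touch. Little gradient can then remain on those blocks, however long the window is.

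**Lemma 4.** *Let $t\ge1$ be the first index with $b_t\le\tau$, and suppose that $b_0\le\tau/\delta$. Then $[0,t)$ has a level subdivision with $R\le\mu\gamma_1E_0$.*

*Proof.* Let $t_l$ be the first $k>t_{l-1}$ for which $k=t$ or $b_k<b_{t_{l-1}}/(1+\eta)$. This subdivision is level. We bound $J$, $W$ and $V$ in turn.

Since $\tau<b_{t_{J-1}}\le b_0(1+\eta)^{-(J-1)}$ and $\sqrt\delta\ln(1/\delta)<0.461$,
$$J\le1+\frac{\ln(1/\delta)}{\ln(1+\eta)}\le\frac1{2\delta^2}.$$

In window $l$,
$$\|g_{t_{l-1},S_l}\|^2\le(t_l-t_{l-1})\,b_{t_{l-1}}\le(1+\eta)D_l.$$
By (5),
$$\frac{\|g_{t_l,S_l}\|^2}{1+\delta}\le\Big(\frac{1+\eta}\mu-1\Big)D_l=\frac{\delta+\eta}{\mu}D_l .$$
Therefore $W\le(1+\delta)(\delta+\eta)E_0/\mu$.

Every endpoint satisfies $b_{t_l}\le b_k$ for all $k<t_l$. For $l<J$ this follows by induction from the construction. For $l=J$ it follows from $b_t\le\tau$. So if $[a,a')$ is a union of consecutive windows, then in the notation of Lemma 1,
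$$|g_{a'}^\top v|\le\sum_{k=a}^{a'-1}\sqrt{b_{a'}b_k}\le D.$$
Identity (6) gives $\mu\|v\|^2\le3D$, and hence $V^2\le3E_0/\mu$.

Substituting these three bounds into (9) yields
$$\sqrt{\frac R{\mu E_0}}\le\frac{\sqrt{(1+\delta)(\delta+\eta)}}{\mu}+\frac{2\sqrt6}{\mu}\,\delta\log_2\frac1\delta .$$
The first term is at most $\sqrt\delta+\delta$, because $(1+\delta)/\mu^2\le1+\sqrt\delta$. The second is at most $7.2\,\delta\ln(1/\delta)$. Their sum is at most $\sqrt{\gamma_1}$. ∎

For moderate $m$, single iterations give a better estimate.

**Lemma 5.** *If $\gamma_2\le1/4$ and $1\le t\le2m$, then the subdivision of $[0,t)$ into single iterations has $R\le\mu\gamma_2E_0$.*

*Proof.* Put $\kappa=\delta\log_2(4m)$. Then $\kappa\le1/8$ and $\delta\log_2(2J)\le\kappa$. By (4), $W=0$.

For any interval $[a,a')$ of iterations, (6) gives $\mu\|v\|^2\le D+2\|g_{a',S}\|\,\|v\|$. Therefore
$$\|v\|\le\sqrt{D/\mu}+2\|g_{a',S}\|/\mu .$$
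For $i\in S$, we have $g_{a',i}=(Hv_{I'})_i$, where $I'$ is the part of the interval after the last update of block $i$.

Take a family of disjoint intervals attaining $V$. For each fixed $i$, the corresponding intervals $I'$ are disjoint. The triangle inequality and (8) give
$$V\le\sqrt{E_0/\mu}+\frac{2\sqrt2\,\kappa}{\mu}V\le\sqrt{E_0/\mu}+\frac V2.$$
Thus $V^2\le4E_0/\mu$. By (9), $R\le8\kappa^2E_0/\mu\le\mu\gamma_2E_0$. ∎

**Lemma 6.** *Let $\alpha=\ln(1/\gamma)/m$. From any starting point with $E_0>0$, there is a $t\ge1$ such that*
$$E_t\le e^{-\theta\alpha t}E_0\qquad\text{and}\qquad e^{\theta\alpha(t-1)}\le e/\gamma .$$

*Proof.* If $b_0\ge\alpha E_0$, take $t=1$. Otherwise put $\tau=\mu\gamma\alpha E_0$, and let $t$ be the first index with $b_t\le\tau$. It is finite because $\sum_kb_k\le E_0$. It is positive because $\gamma\ln(1/\gamma)<1$ gives $\tau<\mu E_0/m\le b_0$.

We claim that $[0,t)$ has a level subdivision with $R\le\mu\gamma E_0$.

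If $\gamma=\gamma_1$, then $b_0/\tau<1/(\mu\gamma_1)\le1/\delta$, and Lemma 4 applies.

If $\gamma=\gamma_2$, apply Lemma 5 and the first part of Lemma 2 to $t'=\min\{t,2m\}$. They give
$$\theta t'\le m+1/\alpha\le m(1+1/\ln4)<1.73\,m.$$
Hence $t'<2m$, so $t'=t$. This proves the claim.

Now (7) and the inequality $1+z\le e^z$ give
$$0\le\frac{E_t}{E_0}\le\gamma\,(1+\alpha m-\theta\alpha t)\le\gamma e^{\alpha m-\theta\alpha t}=e^{-\theta\alpha t}.$$
The same chain shows that $\theta\alpha t\le1+\alpha m$, so $e^{\theta\alpha t}\le e/\gamma$. ∎

Repeated use of Lemma 6 gives the main result.

**Theorem 1.** *Suppose that the partition has coupling at most $\delta\in(0,1/100]$, and let*
$$\gamma=\min\big\{\sqrt\delta+8\delta\ln(1/\delta),\ 4\delta\log_2(4m)\big\}^2.$$
*For every starting point, every way of breaking ties and every $k\ge0$, GBCD satisfies*
$$E_k\le\frac e\gamma\,\gamma^{(1-2\delta)k/m}E_0 .$$

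*Proof.* Lemma 6 produces indices $0=k_0<k_1<\cdots$ with $E_{k_j}\le e^{-\theta\alpha k_j}E_0$. The sequence ends only if the error becomes zero. For $k_j\le k<k_{j+1}$,
$$E_k\le E_{k_j}\le e^{\theta\alpha(k-k_j)}e^{-\theta\alpha k}E_0\le\frac e\gamma\,e^{-\theta\alpha k}E_0.\qquad∎$$

**Corollary 1.** *If the coupling is at most $\delta\in(0,1)$, then GBCD finds an $\epsilon$-close solution in*
$$O\Big(m+\frac{m\ln(1/\epsilon)}{\ln(1/\delta)}\Big)$$
*iterations, with an absolute implied constant.*

*Proof.* For $\delta\le1/100$, Theorem 1 shows that it suffices to take
$$k>\frac m{1-2\delta}\Big(1+\frac{1+2\ln(1/\epsilon)}{\ln(1/\gamma)}\Big).$$
Since $\gamma\le\min\{1/4,22\delta\}$, the number $\ln(1/\gamma)$ is at least a constant multiple of $\ln(1/\delta)$. For $\delta>1/100$, use (1) and $\lambda\ge1-\delta\ge\frac15\ln(1/\delta)$. ∎

By Fact 1, neither (1) nor (3) can certify fewer than order $m\ln(1/\epsilon)$ iterations on any instance.

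## 5. Can the Rate Be Improved Further?

We construct runs in which each iteration shifts and rescales the gradient. Identify $\mathbb C^m$ with $\mathbb R^{2m}$, so that each complex coordinate is a block of size two. A Hermitian matrix with unit diagonal then represents a real symmetric matrix with identity diagonal blocks and the same spectrum. We take $P=A$.

Fix $1\le N<m/2$ and a polynomial $c(z)=\sum_{l=1}^Nc_lz^l$. Given $r\in(0,1)$ and $|\zeta|=1$, set
$$a_l=c_l,\qquad a_{m-l}=\zeta\bar c_l\qquad(1\le l\le N),$$
and let the remaining $a_j$ with $1\le j<m$ be zero. Define
$$u_0=1,\qquad u_j=ru_{j-1}+a_j\quad(1\le j<m). \tag{10}$$

**Lemma 7.** *Suppose that $1+2\operatorname{Re}c>0$ on the unit circle and that*
$$r^m\,|1+c(1/r)|=|c(r)|. \tag{11}$$
*Then $\zeta$ can be chosen so that $u_{m-1}=0$. If, for this choice, $|u_j|<1$ for all $1\le j<m$, then there is an instance on which GBCD has no ties and $E_k=r^{2k}E_0$. Every eigenvalue of its matrix $H$ is a value of $2\operatorname{Re}c$ on the unit circle.*

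*Proof.* Solving (10) gives
$$ru_{m-1}=r^m\big(1+c(1/r)\big)+\zeta\,\overline{c(r)}.$$
By (11), some $\zeta$ of modulus one makes this zero.

Let $\xi_0,\dots,\xi_{m-1}$ be the standard basis of $\mathbb C^m$, extended by $\xi_{j+m}=\bar\zeta\xi_j$. Let $T$ be the unitary map with $T\xi_j=\xi_{j+1}$, and put
$$A=I+c(T)+c(T)^*.$$
This matrix has unit diagonal and the stated spectrum, and it commutes with $T$. Also $A\xi_0=\xi_0+\sum_{j=1}^{m-1}a_j\xi_j$.

Start with $g_0=\sum_{j=0}^{m-1}u_j\xi_j$. The block of $\xi_0$ is the unique greedy choice. By (10) and $u_{m-1}=0$,
$$g_1=g_0-A\xi_0=rTg_0.$$
Since $T$ commutes with $A$ and permutes the blocks isometrically, induction gives $g_k=r^kT^kg_0$. Hence $E_k=g_k^*A^{-1}g_k=r^{2k}E_0$. ∎

Our main family is
$$c(z)=-pz+\frac{\mathrm i\,s}{h_N}\sum_{l=1}^N\frac{z^l}l,\qquad h_N=\sum_{l=1}^N\frac1l, \tag{12}$$
where $0<p<1/2$, $s>0$ and $s^2<2p-p^2$. For large $N$, the second term slows convergence while barely changing the spectrum. The first term makes the next block in the cycle the greedy choice.

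**Lemma 8.** *For (12), we have $|2\operatorname{Re}c|\le2p+4s/h_N$ on the unit circle. Moreover, for every $r\in(0,1)$, we have $|u_j|<1$ whenever $1\le j<m-N$.*

*Proof.* The first claim follows from the classical bound (Gronwall 1912)
$$\Big|\sum_{l=1}^N\frac{\sin l\phi}l\Big|\le\int_0^\pi\frac{\sin x}x\,dx<2\qquad\text{for all }N\text{ and }\phi .$$
For $1\le j\le N$,
$$u_j=r^{j-1}(r-p)+\frac{\mathrm i\,s}{h_N}\sum_{l=1}^j\frac{r^{j-l}}l.$$
Thus $|u_j|^2\le(1-p)^2+s^2<1$. For $N<j<m-N$, we have $u_j=ru_{j-1}$. ∎

**Theorem 2.** *The following lower bounds hold.*

*(a) For every $\delta\in(0,1)$, $\ \liminf_{m\to\infty}\rho(m,\delta)\ge\delta$.*

*(b) There is an absolute constant $c_0>0$ such that $\rho(m,\delta)\ge c_0\min\{\delta,\delta^2\ln^2m\}$ whenever $\delta\le1/100$ and $m\ge\ln^2(1/\delta)$.*

*(c) For all $m\ge2$ and $\delta\in(0,1)$, $\ \rho(m,\delta)\ge\delta^6$.*

*Proof.* (a) Fix $p<\delta/2$ and $s$ as in (12). Choose $N$ so large that $2p+4s/h_N\le\delta$. The function $F(r)=|c(r)|/|1+c(1/r)|$ is continuous near $1$, and
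$$p^2+s^2<F(1)^2=\frac{p^2+s^2}{(1-p)^2+s^2}<1 .$$
For any fixed $r<1$ near $1$, we have $r^m<F(r)$ once $m$ is large. At $r=1$ the inequality is reversed. So (11) has solutions $r_m\to1$, and $r_m^{2m}\to F(1)^2$.

By Lemma 8, only the last $N$ values of $u_j$ need checking. Run (10) backwards from $u_{m-1}=0$. For $1\le l\le N$, as $m\to\infty$,
$$|u_{m-1-l}|\to|c_1+\dots+c_l|\le\sqrt{p^2+s^2}<1.$$
Lemma 7 therefore applies for all large $m$, and $\liminf_m\rho(m,\delta)\ge p^2+s^2$. Let $s^2\uparrow2p-p^2$ and then $p\uparrow\delta/2$.

(b) Here $m\ge22$. In (12), take
$$N=\lfloor\sqrt m\rfloor\le m/4,\qquad p=\delta/4,\qquad s=\min\{\sqrt\delta/2,\ \delta h_N/8\}.$$
These choices satisfy $s^2<2p-p^2$, $\ 2p+4s/h_N\le\delta$, $\ s\ge\delta/4$ and $p+s<0.06$.

When $r^{m-2N}=s$, the left side of (11) is $r^{m-N}|u_N|<sr^N$, whereas the right side is at least $\operatorname{Im}c(r)\ge sr^N$. When $r^m=1/4$, the left side is at least $(1-p/r)/4>0.24$, whereas the right side is at most $p+s$. Hence (11) has a solution $r$ between these two values.

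For $j\ge m-N$, recursion (10) gives
$$|u_j|\le r^{m-2N}|u_N|+p+s<\tfrac12+0.06<1.$$
So Lemma 7 applies. Since $\ln(1/s)\le\ln(4/\delta)\le\frac32\sqrt m$,
$$r^m\ge s^{m/(m-2N)}\ge s^{1+4/\sqrt m}\ge e^{-6}s.$$
The sweep factor is at least $e^{-12}s^2$. The claim follows from $h_N\ge\frac12\ln m$.

(c) Use scalar blocks and $\lfloor m/2\rfloor$ uncoupled copies of $\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}$. If $m$ is odd, add an isolated coordinate with zero gradient. Start each pair with one nonzero gradient entry, using distinct values in $(\delta,1]$.

An update moves that entry to its partner and multiplies it by $-\delta$. GBCD therefore cycles through the pairs, and $E_k$ is multiplied by $\delta^2$ every $\lfloor m/2\rfloor\ge m/3$ iterations. ∎

For cyclic selection, the condition $|u_j|<1$ is unnecessary. One may then take $s$ arbitrarily large in (a), which drives $F(1)$ to one. This gives the cyclic entry of Table 1.

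**Corollary 2.** *Let $\rho^*(\delta)=\sup_m\rho(m,\delta)$. With absolute implied constants:*

1. *As $\delta\to0$, $\ \delta\le\rho^*(\delta)\le\delta+O(\delta^{3/2}\ln(1/\delta))$.*
2. *For $\delta\le1/100$ and $m\ge\ln^2(1/\delta)$, $\ \rho(m,\delta)=\Theta(\min\{\delta,\delta^2\ln^2m\})$.*
3. *For all $m\ge2$ and $\delta\in(0,1)$, $\ \ln(1/\rho(m,\delta))=\Theta(\ln(1/\delta))$.*
4. *No bound $E_k\le Ce^{-\beta\lambda k/m}E_0$ with a fixed $\beta>1$ holds for all instances, even if $C$ depends on the instance.*

*Proof.* Theorem 1 gives $\rho(m,\delta)\le\gamma^{1-2\delta}$. Since $\gamma\ge\delta^2$, we have $\gamma^{-2\delta}=1+O(\delta\ln(1/\delta))$. Items 1–3 now follow from Theorem 2, using (1) when $\delta>1/100$.

The bound in item 4 would imply $\delta\le\rho^*(\delta)\le e^{-\beta(1-\delta)}$, which fails for $\delta$ near one. ∎

Theorem 1 controls both ends of the spectrum of $A$, whereas (1) uses only the lower end. This is necessary.

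**Proposition 1.** *For every sufficiently large $m$, there is an instance with $(1-1/m)I\preceq A\preceq\frac32I$ on which GBCD has sweep factor at least $e^{-6}$.*

*Proof.* Take $N=\lfloor(m-1)/2\rfloor$ and $c_l=\frac1m\big(1-\frac l{N+1}\big)$. The Fejér kernel takes values in $[0,N+1]$, so $-1/m\le2\operatorname{Re}c\le1/2$ on the unit circle.

Write $r=e^{-\omega/m}$. As $m\to\infty$, the two sides of (11) tend to
$$e^{-\omega}\Big(1+\int_0^{1/2}(1-2x)e^{\omega x}dx\Big)\qquad\text{and}\qquad\int_0^{1/2}(1-2x)e^{-\omega x}dx .$$
At $\omega=1.1$, the first exceeds $0.33$ and the second is at most $1/4$. At $\omega=3$, the first is at most $e^{-3}(1+e^{3/2}/4)<0.11$. By Jensen's inequality, the second is then at least $e^{-1/2}/4>0.15$.

So for large $m$, (11) has a solution with $1.1<\omega<3$. Then $|a_j|\le1/m<1-r$, and (10) gives $|u_j|<1$ for $j\ge1$ by induction. Lemma 7 completes the proof. ∎

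## 6. Partitions with Uneven Coupling

A few strongly interacting blocks can make $\|H\|$ large. GBCD still benefits from the weakly coupled blocks, because it seldom returns to them. The result below holds for every positive definite $P$ and every partition.

Choose $w_i>0$ such that $v^\top Av\ge\sum_i\|v_i\|^2/w_i$ for all $v$, and put $w=\sum_iw_i$. The choice $w_i=1/\lambda$ is always allowed. Let $\sigma_i$ be the smallest number such that
$$\|(Av)_i\|^2\le\sigma_i^2\,v^\top Av\qquad\text{whenever }v_i=0.$$

**Theorem 3.** *The first index $K$ at which GBCD is $\epsilon$-close satisfies*
$$K\le2\sum_{i=1}^mw_i\left(1+\frac{\ln(w/\epsilon^2)}{\ln\max\{2,\ 1/(4w\sigma_i^2)\}}\right).$$
*The fraction is read as zero when $\sigma_i=0$.*

*Proof.* For every set $S$ of blocks, $A_{SS}^{-1}\preceq\operatorname{diag}(w_iI)_{i\in S}$. In particular, $E_k\le wb_k$. Hence
$$\epsilon^2E_0/w\le b_k\le E_0\qquad(k<K).$$
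Divide $[0,K)$ into windows, starting a new one whenever $b_k$ falls below half its value at the start of the current window. There are at most $1+\log_2(w/\epsilon^2)$ windows.

By (5), a window of length $\ell$ with initial score $b$ and block set $S$ satisfies $\ell b/2\le b\sum_{i\in S}w_i$. Therefore $K\le2\sum_iw_i\nu_i$, where $\nu_i$ counts the windows in which block $i$ is chosen.

If $k<k'$ are consecutive selections of block $i$, then $v=y_{k'}-y_{k+1}$ satisfies $v_i=0$ and $v^\top Av\le4E_k$. By (4), $g_{k',i}=(Av)_i$. Thus
$$E_{k'}\le wb_{k'}\le4w\sigma_i^2E_k.$$
When $4w\sigma_i^2<1$, this gives
$$\nu_i\le1+\frac{\ln(1/\epsilon^2)}{\ln\big(1/(4w\sigma_i^2)\big)}.$$
Also, $\nu_i$ never exceeds the number of windows. Since $w\ge1$, these two bounds prove the theorem. ∎

For example, take $w_i=1/\lambda$, and suppose that all but $m_0$ blocks satisfy $4m\sigma_i^2/\lambda\le e^{-L}$ with $L\ge1$. The coefficient of $\ln(1/\epsilon)$ in the iteration count is then $O((m_0+m/L)/\lambda)$. Bound (1) gives order $m/\lambda$.

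## 7. Conclusion

For weakly coupled blocks, the worst-case sweep factor of GBCD is $(1+o(1))\delta$, whereas one-step analyses stop at a constant. The saving in iterations is of order $\ln(1/\delta)$, requires no change to the method, and cannot be increased. In the ill-conditioned limit, the constant in the theorem of Thoppe et al. is already optimal.

These results concern GBCD itself and do not make it the fastest solver in this regime. When $\delta$ is small and $m$ is very large, its worst case needs about twice as many passes as block Jacobi.

Two questions remain open: the exact value of $\rho^*(\delta)$ for intermediate $\delta$, and whether Theorem 2(a) holds with blocks of size one.
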